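# The Sample Complexity of Support Recovery in Mixture Models with Sparse Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact recovery of the supports of the $\ell$ parameter vectors of a uniform mixture in $\mathbb R^n$, when every nonzero entry has magnitude at least $\delta$. For families with polynomial moments, Mazumdar and Pal proved a sample bound scaling as $\delta^{-4\ell(\log_2\ell+1)}$. We lower the exponent to the optimal $2\ell$ in the same generality. For Gaussian mixtures with variance $\sigma^2$ and $\rho=\sigma/\delta\ge1$, we show that the minimax sample complexity is
$$\Big(1+\frac{\rho^2\ln^2(16\ell)}{\ell}\Big)^{\Theta(\ell)}+\ell^{\Theta(1)}\rho^4\ln n$$
for all $\ell,\rho,n$, with no bound on the norms or sparsity of the means and no separation between them. For fixed $\ell$ it is $\Theta(\rho^{2\ell}+\rho^4\ln n)$. For fixed $\rho$ and $n$ it is $\exp((1+o(1))\rho^2\ln^2\ell)$. We also obtain improved guarantees for mixtures of linear classifiers and linear regressions.

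## 1 Introduction

A mixture model describes a population made of several groups. In high dimensions each group often depends on only a few features, and one wants to know which features belong to which group. Mazumdar and Pal (2022) formulated this as support recovery and showed that the number of samples need only grow polylogarithmically with the dimension. Their bounds grow very quickly with the number of components and the inverse signal strength, and they gave no lower bounds. We improve their main theorem and, for Gaussian mixtures, prove lower bounds that match our upper bounds.

### 1.1 Notations

The restriction of a vector $v$ to $\mathcal C\subseteq[n]$ is $v_{|\mathcal C}$. We use $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix, and $\mathrm{He}_j$ for the monic Hermite polynomials of $\mathcal N(0,1)$. The positive constants $c,C$ may change from line to line and depend only on their subscripts. Throughout, $\ell\ge2$, the failure probability is $\gamma\le1/8$, and $d=\lfloor\log_2\ell\rfloor+1$.

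### 1.2 Formal Problem Statements

Let $\mathcal V=\{v^{(1)},\dots,v^{(\ell)}\}$ be an unknown multiset of $k$-sparse vectors in $\mathbb R^n$. Each sample uses an independent, uniformly chosen $v\in\mathcal V$. The noise level $\sigma>0$ is known.

**Mixtures of Distributions (MD).** We observe $x$ with independent coordinates $x_i\sim\mathbf P(v_i)$. The family is known, and the $j$th moment of $\mathbf P(\vartheta)$ is a polynomial in $\vartheta$ of degree exactly $j$. The *Gaussian case* is $\mathbf P(\vartheta)=\mathcal N(\vartheta,\sigma^2)$.

**Mixtures of Linear Regressions (MLR).** We observe $x\sim\mathcal N(0,I_n)$ and $y=\langle v,x\rangle+z$, where $z\sim\mathcal N(0,\sigma^2)$ is independent noise.

**Mixtures of Linear Classifiers (MLC).** The model is the same, except that $y=\mathrm{sign}(\langle v,x\rangle+z)$.

*Exact support recovery* means returning the multiset $\{\mathrm{supp}(v):v\in\mathcal V\}$.

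**Assumption 1.** Every nonzero entry of every $v\in\mathcal V$ has magnitude at least a known $\delta>0$.

**Assumption 2.** Every $v\in\mathcal V$ has $\|v\|\le R$, for a known $R\ge\delta$.

In the Gaussian case, let $m^*$ be the least number of samples with which some algorithm achieves exact support recovery with probability $1-\gamma$ for every $\mathcal V$ satisfying Assumption 1. Put
$$\rho=\sigma/\delta,\qquad \Lambda=\rho\ln(16\ell),\qquad \Psi=\ell\ln(1+\Lambda^2/\ell).$$
Our upper bounds hold even for $k=n$, and our lower bounds hold already for $k=1$.

### 1.3 Discussion on Our Results and Other Related Works

**Mixtures of Distributions.** The main theorem of Mazumdar and Pal (2022, Section 3.1) estimates moments of total degree up to $2\ell(\log_2\ell+1)$. Its bound contains the factor $\delta^{-4\ell(\log_2\ell+1)}$ and, for $R=1$, a further factor of at least $4^{\ell(\ell-1)}$. Theorem 1 needs total degree at most $\ell$. It replaces these factors by $\min\{(CR/\delta)^{2\ell},\ell^{CR/\delta}\}$.

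In the Gaussian case, the strongest competing bounds come from parameter estimation.

- For fixed $\ell$ and bounded means, Doss, Wu, Yang and Zhou (2023) obtain the Wasserstein rate $(n/m)^{1/4}+m^{-1/(4\ell-2)}$ from $m$ samples. After discarding inactive coordinates, accuracy $\delta$ costs about $\rho^{4\ell-2}+\rho^4(k+\ln n)$ samples. Pham, Rinaldo and Ho (2026) give sparsity-adaptive rates, again for fixed $\ell$ and with polynomial dependence on $k$.
- For equal weights, fixed $\ell$, fixed dimension and bounded means, Hundrieser, Manole, Litskevich and Munk (2025) obtain the optimal rate $m^{-1/(2\ell)}$. The exponent $2\ell$ in that setting is therefore theirs. Our fixed-$\ell$ result adds the optimal dependence on $n$ and removes the bound on the means.
- For growing $\ell$, Qiao, Guruganesh, Rawat, Dubey and Zaheer (2022) give a Fourier test for the presence of a component when the means are pairwise $\delta$-separated. In dimension $O(\log\ell)$ it uses $\mathrm{poly}(\ell)e^{O(\Lambda^2)}$ samples. We count components without pairwise separation, find the exact constant in the exponent, and do better than $e^{\Theta(\Lambda^2)}$ when $\Lambda^2\gg\ell$.

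We know of no earlier characterization that holds jointly in $\ell,\rho,n$. One consequence is that $\mathrm{poly}(\ell)$ samples suffice exactly when $\delta=\Omega(\sigma\sqrt{\ln\ell})$. Regev and Vijayaraghavan (2017) found this threshold for separated means in dimension $\Omega(\log\ell)$. For supports it occurs already in dimension one.

**Mixtures of Linear Regressions.** Let $S=\sqrt{R^2+\sigma^2}$. The exact recovery results of Mazumdar and Pal require binary vectors, or deteriorate as the vectors or their distinct norms approach each other. Theorem 4 has no such dependence, and it is polynomial in $\ell$ for fixed $S/\delta$. Their bounds can remain better for large $k$ when their extra conditions hold. Cao, Qi and Wang (2027) give polynomial-time algorithms for two different tasks: density estimation, and parameter recovery without noise.

**Mixtures of Linear Classifiers.** For entries of one sign, the bound of Mazumdar and Pal contains $\exp(\Theta((S/\delta)^2\ln^2\ell))$. Under the same assumptions, Theorem 3 lowers this exponent and is polynomial in $S/\delta$ for fixed $\ell$. The recent work of Li and Mazumdar (2026) concerns designed queries.

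**Main Technical Contribution.** Like Mazumdar and Pal, we count the components that vanish on small sets of coordinates. We obtain these counts by averaging a characteristic function, an idea used by Jin and Cai (2007) and Qiao et al. (2022). Three further steps make the bounds tight:

1. We extrapolate the characteristic function from low frequencies by Newton's identities.
2. We compress the coordinates using second moments, which makes the $\ln n$ term additive.
3. We round an extremal Chebyshev functional to integer weights, which gives hard instances with exactly equal mixing weights.

**Organization.** Section 2 contains the common tools, Section 3 the upper bounds, and Section 4 the lower bounds. Proofs are in the appendices.

## 2 Preliminaries

Define
$$Z(\mathcal C)=\#\{t:v^{(t)}_{|\mathcal C}=0\},\qquad \Phi(\xi)=\sum_{t=1}^\ell e^{\mathrm i\langle\xi,v^{(t)}\rangle}.$$
Gandikota, Mazumdar and Pal (2021) showed that the counts with $|\mathcal C|\le d$ determine the supports. We use an adaptive version, based on the standard monomials of the Buchberger–Möller algorithm.

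**Lemma 1.** A deterministic polynomial-time algorithm recovers the supports from at most $n\ell$ adaptively chosen values $Z(\mathcal C)$ with $1\le|\mathcal C|\le d$.

For a parameter $\epsilon\in(0,1]$, set
$$T_0=\frac{\ln(16\ell)}\delta,\qquad T=(1+\epsilon)T_0,\qquad W=(1+1/\epsilon)^{d/2},\qquad \theta=\frac1{16W}.$$
Note that $W\le\ell^{C_\epsilon}$. Call $\xi\in\mathbb R^n$ *admissible* if it is $d$-sparse and $\|\xi\|\le T$. The next lemma uses a radial form of the classical Dolph–Chebyshev window.

**Lemma 2.** Let $s\le d$, and let $\xi$ be uniform on the ball of radius $T$ in $\mathbb R^s$. There is a function $w$ with $\mathbb E|w(\xi)|^2\le W^2$ such that $F(v)=\mathbb E\,w(\xi)e^{\mathrm i\langle\xi,v\rangle}$ satisfies $F(0)=1$, and $|F(v)|\le1/(8\ell)$ whenever $\|v\|\ge\delta$.

**Corollary 1.** Suppose Assumption 1 holds and $\widehat\Phi$ is any estimator of $\Phi$. There are a randomized decoder and a random list $\Xi$ of $O(n\ell^3W^2\ln(n\ell/\gamma))$ admissible vectors, independent of the data, such that the decoder fails to recover the supports with probability at most
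$$\gamma/2+\Pr\big(\exists\,\xi\in\Xi:|\widehat\Phi(\xi)-\Phi(\xi)|>\theta\big).$$

By Newton's identities, any $\ell$ complex numbers are the first $\ell$ power sums of a unique multiset of $\ell$ complex numbers. Mazumdar and Pal also use these identities, and Hundrieser et al. use a related reconstruction. We need the following stability estimate, in the spirit of Turán's power sum method.

**Lemma 3.** Let $N\ge\ell$ and $0<\tau\le1$. Suppose that either

- (a) $K$ is the closed unit disc, $N$ is an integer and $f(z)=z^N$; or
- (b) $K=[-1,1]$ and $f(z)=e^{\mathrm i\omega z}$ with $\omega\in[-N,N]$.

Let $z_1,\dots,z_\ell\in K$ and $\hat z_1,\dots,\hat z_\ell\in\mathbb C$ satisfy
$$\Big|\sum_t\hat z_t^{\,j}-\sum_tz_t^j\Big|\le\beta:=\frac{\tau}{4\ell}\Big(\frac{\ell}{4eN}\Big)^\ell\qquad(j=1,\dots,\ell).$$
Then $|\sum_tf(\hat z_t)-\sum_tf(z_t)|\le\tau$.

## 3 Exact Support Recovery

### 3.1 Mixtures of Distributions

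We begin with a lemma that applies to any sampling model.

**Lemma 4.** Suppose Assumptions 1 and 2 hold. Put $A=2(R/\delta)\ln(16\ell)$ and $D=\min\{\ell,\lceil8A\rceil\}$. Suppose that, for each $d$-sparse unit vector $u$ and each $j\le D$, a known function $H_{u,j}$ of one sample satisfies
$$\mathbb EH_{u,j}=\frac1\ell\sum_t\langle u,v^{(t)}\rangle^j,\qquad \mathbb EH_{u,j}^2\le MR^{2j},$$
where $M\ge1$. Then exact support recovery is possible with probability $1-\gamma$ from
$$M\min\{(CR/\delta)^{2\ell},\ \ell^{CR/\delta}\}\ln(n/\gamma)\tag{1}$$
samples.

In the MD model, solving a triangular system gives polynomials $h_j$ of degree $j$ with $\mathbb E_{x\sim\mathbf P(\vartheta)}h_j(x)=\vartheta^j$. By conditional independence and the multinomial theorem,
$$H_{u,j}(x)=\sum_{|\alpha|=j}\binom j\alpha u^\alpha\prod_ih_{\alpha_i}(x_i)$$
has the required mean. This proves the following.

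**Theorem 1.** In the MD model, under Assumptions 1 and 2, the number of samples in (1) suffices, with $M=\max\{1,\sup_{u,\,j\le D}R^{-2j}\mathbb EH_{u,j}^2\}$.

Here $M$ involves moments of total degree at most $2D$ in at most $d$ coordinates. It is bounded in terms of the family, $R$ and $\ell$ alone. Theorem 5(b) shows that the power $\delta^{-2\ell}$ cannot be improved in general.

In the Gaussian case we can remove $R$ and separate $\ln n$ from the dominant term. Let $J=\lceil\ell d/\epsilon^2\rceil$ and $r=\ell J$. Let $\mathcal K$ be the convex set of $n\times n$ matrices $P$ with
$$|P_{ii}|\le1\ \text{ and }\ \sum_{j\ne i}P_{ij}^2\le\frac{\epsilon^2}d\ \text{ for all }i,\qquad \sum_j\max_i|P_{ij}|\le r.$$
The last constraint is borrowed from self-dictionary matrix factorization (Esser et al., 2012).

**Lemma 5.** In the Gaussian case, let $\kappa>0$. From $O(\ell(1+\sigma/\kappa)^4\ln(n\ell/\gamma))$ samples, two convex programs find $P\in\mathcal K$ such that, with probability $1-\gamma/4$,
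$$\|Pv-v\|_\infty\le8\sqrt\ell\,r\kappa\quad\text{for all }v\in\mathcal V.$$

Thus $\Phi(\xi)$ is close to $\Phi(P^\top\xi)$. The vectors $P^\top\xi$ lie in a box whose side lengths have a sum independent of $n$. On such a box, the empirical characteristic function converges uniformly at a dimension-free rate.

**Algorithm 1 (Gaussian support recovery).**

1. Compute $P$ from a first batch, using Lemma 5 with $\kappa=\theta/(16\ell^{3/2}\sqrt d\,Tr)$.
2. From a second batch of size $m$, form $\widetilde\Phi(\zeta)=\frac\ell m e^{\sigma^2\|\zeta\|^2/2}\sum_{s\le m}e^{\mathrm i\langle\zeta,x^{(s)}\rangle}$.
3. For admissible $\xi$, put $\zeta=P^\top\xi$ and use one of two rules.
   - *Direct:* set $\widehat\Phi(\xi)=\widetilde\Phi(\zeta)$.
   - *Extrapolated* (with $\epsilon=1$): let $N=\ell+\lceil4\Lambda\sqrt\ell\rceil$. Let $\hat z_1,\dots,\hat z_\ell$ have power sums $\widetilde\Phi(j\zeta/N)$, $j\le\ell$, and set $\widehat\Phi(\xi)=\sum_t\hat z_t^N$.
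4. Run the decoder of Corollary 1.

**Theorem 2.** For every $\epsilon\in(0,1]$ and all $\ell,n,\rho,\gamma$,
$$m^*\le\ell^{C_\epsilon}\Big[(1+\rho)^4\ln\frac n\gamma+\min\big\{e^{(1+\epsilon)\Lambda^2},\ C^\ell e^{\Psi}\big\}\ln\frac1\gamma\Big].$$

### 3.2 Mixtures of Linear Classifiers

Binary labels reveal only odd moments. When all entries have the same sign, an odd polynomial is enough to count the nonzero projections. Recall that $S=\sqrt{R^2+\sigma^2}$.

**Theorem 3.** In the MLC model, suppose Assumptions 1 and 2 hold, and that all entries of all vectors are nonnegative or all are nonpositive. Then exact support recovery is possible with probability $1-\gamma$ from
$$\min\Big\{\big(CS\sqrt{\ln\ell}/\delta\big)^{8\ell},\ \exp\big(C(S/\delta)\ln^{3/2}\ell\big)\Big\}\ln(n/\gamma)$$
samples.

### 3.3 Mixtures of Linear Regressions

Here Hermite polynomials supply the statistics needed in Lemma 4.

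**Theorem 4.** In the MLR model, under Assumptions 1 and 2, exact support recovery is possible with probability $1-\gamma$ from $\min\{(CS/\delta)^{2\ell},\ \ell^{CS/\delta}\}\ln(n/\gamma)$ samples.

## 4 Lower Bounds

We need two multisets with different numbers of zeros, many equal moments, and a wide gap around zero. Chebyshev interpolation gives such a pair with real weights. The next lemma makes the weights integers at an additive cost in the number of points.

**Lemma 6.** Let $q\ge1$ be an integer, $\tau>0$ and $a=\tanh(\tau/2)$. For every integer $\ell'\ge\cosh(q\tau)+2q+4$, there are multisets $U,U'$ of $\ell'$ points in $\{0\}\cup\{a\le|x|\le1\}$ whose power sums agree through order $2q+1$. The multiset $U$ contains exactly two zeros, and $U'$ contains none.

With $\ell$ points, we can thus match $(1-o(1))\ell$ moments and keep a gap of $(1-o(1))\ln\ell/\ell$.

**Theorem 5.** The following hold for all $n,k\ge1$.

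(a) $m^*\ge\frac\ell{12}\ln\frac1\gamma$. If $\rho\ge1$, then also $m^*\ge\frac14\ell^2\rho^4\ln(n+1)$.

(b) $m^*\ge c_\ell\,\rho^{2\ell}\ln\frac1\gamma$.

(c) For $\epsilon\in(0,1)$ and $\ell\ge\ell_0(\epsilon)$,
$$m^*\ge\max\Big\{\ell^{-2}\Big(\frac{\Lambda^2}{3\ell}\Big)^{(1-\epsilon)\ell},\ \ \ell^{-6}e^{(1-\epsilon)\min\{\Lambda^2,\,\epsilon^2\ell/18\}}\Big\}\ln\frac1\gamma.$$

Theorems 2 and 5 together give our main conclusion.

**Corollary 2.**

1. For all $\ell,n,\gamma$ and $\rho\ge1$,
$$c\Big(e^{c\Psi}\ln\tfrac1\gamma+\ell^2\rho^4\ln n\Big)\le m^*\le e^{C\Psi}\ln\tfrac1\gamma+\ell^C\rho^4\ln n.$$
2. For fixed $\ell$ and all $\rho\ge1$, $\ m^*=\Theta(\rho^{2\ell}\ln\frac1\gamma+\rho^4\ln n)$.
3. Let $\ell\to\infty$ with $\rho\ge1$ and $\ln(n/\gamma)\le\ell^{O(1)}$. If $\Lambda^2/\ell$ tends to $0$ or to $\infty$, then $\ln m^*=(1+o(1))\Psi$.
4. If $\ln(n/\gamma)\le\ell^{O(1)}$, then $m^*\le\ell^{O(1)}$ if and only if $\rho^2\ln\ell=O(1)$.

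**Remark.** We do not determine the constant in front of $\Psi$ when $\Lambda^2\asymp\ell$, or the exact power of $\ell$ multiplying $\rho^4\ln n$. We do not claim that Theorems 3 and 4 are optimal.

## Appendix A. Detailed Proofs

We use the standard median-of-means bound: $O((1+\beta^{-2}\mathbb EX^2)\ln(1/\gamma))$ samples estimate $\mathbb EX$ within $\beta$ with probability $1-\gamma$.

### A.1 Mixtures of Distributions

**Proof of Lemma 4.** Take $\epsilon=1$, so that $RT=A$ and $W\le\sqrt{2\ell}$. For admissible $\xi\ne0$, put $u=\xi/\|\xi\|$, $\omega=R\|\xi\|\le A$ and $z_t=\langle u,v^{(t)}\rangle/R\in[-1,1]$. Then $\Phi(\xi)=\sum_te^{\mathrm i\omega z_t}$.

With $O(M(\ell/\beta)^2\ln(n\ell/\gamma))$ samples, we estimate $\sum_tz_t^j$ within $\beta\le1$ for all $j\le D$ and all $\xi\in\Xi$, with probability $1-\gamma/2$. By Corollary 1, it suffices to choose $\beta$ so that these estimates give $\Phi(\xi)$ within $\theta$.

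*Case $\lceil8A\rceil\le\ell$.* Insert the estimates into the Taylor polynomial of degree $D=\lceil8A\rceil$. Since $e^A\ge(16\ell)^2$, the truncation error is at most
$$\ell A^{D+1}/(D+1)!\le\ell(e/8)^{8A}\le\ell e^{-8A}\le\theta/2.$$
The estimation error is at most $\beta e^A$. Take $\beta=\theta e^{-A}/2$, which gives $\ell/\beta\le e^{2A}\le e^D$.

*Case $8A>\ell$.* Now $D=\ell$. Apply Lemma 3(b) with $N=8A$ and $\tau=\theta$ to the multiset whose power sums are the estimates. This gives $\ell/\beta\le(CA/\ell)^\ell$.

In both cases $A/D\ge1/9$ and $\ell\le e^D$. Hence $M(CA/D)^{2D}\ln(n/\gamma)$ samples suffice. We always have $(CA/D)^{2D}\le e^{CA}\le\ell^{C'R/\delta}$. The same quantity is at most $(C'R/\delta)^{2\ell}$, because $D\le\ell$ and $A/D=O(R/\delta)$ in both cases. ∎

**Proof of Lemma 5.** We first claim that, for any $\ell$ vectors in $\mathbb R^n$, some $P^*\in\mathcal K$ fixes all of them.

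Let $a_1,\dots,a_n\in\mathbb R^\ell$ be the rows of the matrix with these vectors as columns. Among the rows, choose a basis of their span with maximum volume. By Cramer's rule, each row is a combination of this basis with coefficients in $[-1,1]$. (This is the barycentric spanner of Awerbuch and Kleinberg, 2004.) Remove the basis and repeat, $J$ times in all, allowing empty bases. At most $r$ rows are removed.

If row $i$ was removed, let the $i$th row of $P^*$ be $e_i$. Otherwise let it be the average of the $J$ representations of $a_i$. These have disjoint supports, so the average has squared norm at most $\ell/J\le\epsilon^2/d$. The matrix $P^*$ has at most $r$ nonzero columns and entries in $[-1,1]$. This proves the claim.

Now take $m$ samples. Let $m_t$ be the unobserved number from component $t$, and let $\bar x_t$ be their mean. Put
$$\widehat\Sigma=\frac1m\sum_sx^{(s)}x^{(s)\top}-\sigma^2I,\qquad \Sigma^*=\sum_t\frac{m_t}m\bar x_t\bar x_t^\top.$$
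Given labels with all $m_t>0$, the matrix $\widehat\Sigma-\Sigma^*$ is distributed as $\sigma^2(\frac1m\sum_{s\le m-\ell}g_sg_s^\top-I)$, with independent standard Gaussian $g_s$. At the stated sample size, Chernoff, Gaussian and Bernstein tail bounds give, with probability $1-\gamma/4$ and for all $t$,
$$m_t\ge\frac m{2\ell},\qquad \|\bar x_t-v^{(t)}\|_\infty\le\kappa,\qquad \|\widehat\Sigma-\Sigma^*\|_{\max}\le\kappa^2.$$

The first program finds $\Sigma\succeq0$ with $\|\Sigma-\widehat\Sigma\|_{\max}\le\kappa^2$. It is feasible because $\Sigma^*$ qualifies. The second minimizes $\max_iu_i^\top\Sigma u_i$ over $P\in\mathcal K$, where $u_i$ is the $i$th row of $I-P$.

Every $P\in\mathcal K$ has $\|u_i\|_1\le2r$, so $|u_i^\top(\Sigma-\Sigma^*)u_i|\le8r^2\kappa^2$. The claim, applied to the $\bar x_t$, shows that the minimum is at most $8r^2\kappa^2$. The minimizer therefore has $u_i^\top\Sigma^*u_i\le16r^2\kappa^2$, and so $\langle u_i,\bar x_t\rangle^2\le32\ell r^2\kappa^2$. Finally,
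$$|\langle u_i,v^{(t)}\rangle|\le\sqrt{32\ell}\,r\kappa+2r\kappa\le8\sqrt\ell\,r\kappa.\qquad∎$$

**Proof of Theorem 2.** In Algorithm 1 we have $\kappa\ge\delta\ell^{-C_\epsilon}$. The first batch therefore needs at most $\ell^{C_\epsilon}(1+\rho)^4\ln(n/\gamma)$ samples. Condition on its success.

For admissible $\xi$ and $\zeta=P^\top\xi$, the bound $\|\xi\|_1\le\sqrt d\,T$ gives
$$|\Phi(\zeta)-\Phi(\xi)|\le\ell\|\xi\|_1\cdot8\sqrt\ell\,r\kappa\le\theta/2.$$
Splitting $P$ into its diagonal and off-diagonal parts gives
$$\sigma\|\zeta\|\le\sigma\big(\|\xi\|+\epsilon\|\xi\|_1/\sqrt d\big)\le(1+\epsilon)^2\Lambda.$$
Moreover $|\zeta_j|\le b_j:=\sqrt d\,T\max_i|P_{ij}|$, and $\sigma\sum_jb_j\le2\sqrt d\,r\Lambda$.

By Corollary 1, it suffices to show that $|\widehat\Phi(\xi)-\Phi(\zeta)|\le\theta/2$ for all admissible $\xi$, with probability $1-\gamma/4$. Note that $\mathbb E\widetilde\Phi=\Phi$.

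*Direct rule.* By Lemma 7, the error is uniformly at most
$$C\ell\,e^{(1+\epsilon)^4\Lambda^2/2}\,\frac{\ell(1+2\sqrt d\,r\Lambda)+\sqrt{\ln(1/\gamma)}}{\sqrt m}.$$
Since $(1+\Lambda)^2\le C_\epsilon e^{\epsilon\Lambda^2}$, it suffices to take $m=\ell^{C_\epsilon}e^{(1+16\epsilon)\Lambda^2}\ln(1/\gamma)$. Now replace $\epsilon$ by $\epsilon/16$.

*Extrapolated rule.* The numbers $z_t=e^{\mathrm i\langle\zeta,v^{(t)}\rangle/N}$ satisfy $\sum_tz_t^j=\Phi(j\zeta/N)$ and $\sum_tz_t^N=\Phi(\zeta)$. For $j\le\ell$ we have $\sigma\|j\zeta/N\|\le\sqrt\ell$. These frequencies lie in the box with half-sides $\ell b_i/N$, and $\sigma\sum_i\ell b_i/N\le\sqrt{d\ell}\,r$.

By Lemma 7, all the power sums are estimated within $\ell^Ce^{\ell/2}\sqrt{\ln(1/\gamma)/m}$. Lemma 3(a) with $\tau=\theta/2$ then shows that
$$m=\ell^Ce^\ell(4eN/\ell)^{2\ell}\ln(1/\gamma)$$
suffices. As $(N/\ell)^2\le32(1+\Lambda^2/\ell)$, this is at most $C^\ell e^\Psi\ln(1/\gamma)$. Use whichever rule has the smaller bound. ∎

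### A.2 Mixtures of Linear Classifiers

Recall that standard jointly Gaussian variables $g,h$ with correlation $\varrho$ satisfy
$$\mathbb E[\mathrm{He}_j(g)\mid h]=\varrho^j\,\mathrm{He}_j(h).\tag2$$

**Proof of Theorem 3.** Assume the entries are nonnegative. The other case is symmetric, and if the sign is unknown it is determined below. For a set $\mathcal C$ queried in Lemma 1, put
$$u=\frac{\mathbf 1_{\mathcal C}}{\sqrt{|\mathcal C|}},\qquad z_t=\frac{\langle u,v^{(t)}\rangle}{\sqrt{\|v^{(t)}\|^2+\sigma^2}},\qquad b=\frac\delta{S\sqrt d}.$$
Then $z_t\in\{0\}\cup[b,1]$, and $Z(\mathcal C)$ is the number of $t$ with $z_t=0$.

For odd $j$, the number $c_j=\mathbb E[\mathrm{sign}(h)\mathrm{He}_j(h)]$ has modulus $\sqrt{2/\pi}\,(j-2)!!$. By (2), $y\,\mathrm{He}_j(\langle u,x\rangle)/c_j$ has mean $\frac1\ell\sum_tz_t^j$. Its second moment is $j!/c_j^2\le2j^2$.

For parameters $D,B$, estimate the odd power sums through order $D$ within $1/(4B)$. For all sets queried in an error-free run, this takes $O(\ell^2D^2B^2\ln(n\ell D/\gamma))$ samples. We will have $B\ge1/b$, so the first power sum reveals the common sign whenever some $z_t\ne0$. Choose any $z'\in(\{0\}\cup[b,1])^\ell$ that fits the estimates to this accuracy, and return its number of zeros.

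Suppose an odd polynomial $p$ has degree at most $D$, has absolute coefficient sum at most $B$, and is within $1/(8\ell)$ of $1$ at every nonzero $z_t$ and $z'_t$. Comparing $\sum_tp(z_t)$ with $\sum_tp(z'_t)$ shows that the two counts differ by at most $\frac18+\frac12+\frac18<1$. They are therefore equal. There are two choices of $p$.

*Interpolation.* Let $Q$ interpolate $y^{-1/2}$ at the distinct nonzero values among $z_t^2,z_t'^2$, and put $p(x)=xQ(x^2)$. In Newton's form, the divided difference of order $j$ has modulus at most $b^{-2j-1}$. The corresponding product has absolute coefficient sum at most $2^j$. Since $j<2\ell$, we may take $D=4\ell$ and $B=4^\ell b^{-4\ell}$. This gives the first bound.

*Uniform approximation.* There is an odd polynomial of degree at most $D=\lceil Cb^{-1}\ln\ell\rceil$ that is bounded by $1$ on $[-1,1]$ and is within $1/(8\ell)$ of $1$ on $[b,1]$ (Gilyén, Su, Low and Wiebe, 2019, Lemma 25 of the full version). By the Bernstein–Walsh inequality it is at most $3^D$ on the unit circle. Hence $B=(D+1)3^D$ works, which gives the second bound. ∎

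### A.3 Mixtures of Linear Regressions

**Proof of Theorem 4.** Put $H_{u,j}=y^j\mathrm{He}_j(\langle u,x\rangle)/j!$. By (2) and $\mathbb E[h^j\mathrm{He}_j(h)]=j!$, its mean given $v$ is $\langle u,v\rangle^j$.

We have $\mathbb Ey^{4j}\le S^{4j}(4j-1)!!\le16^jS^{4j}j!^2$. Gaussian hypercontractivity gives $\mathbb E\,\mathrm{He}_j^4\le9^jj!^2$. By Cauchy–Schwarz, $\mathbb EH_{u,j}^2\le12^jS^{2j}$. Apply Lemma 4 with $S$ in place of $R$ and $M=12^D$. Either term of the minimum absorbs this factor. ∎

### A.4 Lower Bounds

**Proof of Lemma 6.** Let $I=[a^2,1]$ and $Q(y)=\mathsf T_q\big(\frac{1+a^2-2y}{1-a^2}\big)$, where $\mathsf T_q$ is the Chebyshev polynomial. Then $Q(0)=\cosh(q\tau)$, and there are points $y_0<\dots<y_q$ in $I$ with $Q(y_j)=(-1)^j$. Lagrange interpolation gives
$$p(0)=\sum_jc_jp(y_j)\quad(\deg p\le q),\qquad c_j=\prod_{i\ne j}\frac{y_i}{y_i-y_j}.$$
The sign of $c_j$ is $(-1)^j$. Taking $p=1$ and $p=Q$ gives $\sum c_j=1$ and $\sum|c_j|=\cosh(q\tau)$.

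Define $G(y)=\sum_{j:y_j>y}c_j$ for $y\ge0$. It equals $1$ on $[0,a^2)$ and $0$ on $[1,\infty)$. For $\deg p\le q$,
$$\int_0^1Gp'=\sum_jc_j\big(p(y_j)-p(0)\big)=0.\tag3$$

Apply Lemma 8 to $G-\lfloor G\rfloor$ on $I$. It gives a set $E\subseteq I$ such that $\widetilde G=\lfloor G\rfloor+\mathbf 1_E$ also satisfies $\int_0^1\widetilde Gp'=0$ for $\deg p\le q$. Take $\widetilde G$ to be right-continuous. It is an integer-valued step function, equal to $1$ on $[0,a^2)$ and $0$ on $[1,\infty)$. Hence
$$\widetilde G(y)=\sum_{j:\tilde y_j>y}n_j,\qquad \tilde y_j\in I,\quad n_j\in\mathbb Z,\quad \sum n_j=1.$$
As in (3), $\sum n_jp(\tilde y_j)=p(0)$ for $\deg p\le q$. The jumps of $\lfloor G\rfloor$ have size at most $|c_j|+1$, and $\mathbf 1_E$ has at most $q+2$ jumps. Therefore
$$\sum|n_j|\le\cosh(q\tau)+2q+3.$$

Let $U'$ contain $n_j$ copies of each of $\pm\sqrt{\tilde y_j}$ whenever $n_j>0$. Let $U$ contain two zeros, together with $|n_j|$ copies of each of $\pm\sqrt{\tilde y_j}$ whenever $n_j<0$. Both have $1+\sum|n_j|\le\ell'$ points. Their even power sums agree through order $2q$, and their odd power sums vanish. Pad both with copies of $1$. ∎

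**Proof of Theorem 5.** Scale so that $\sigma=1$. Suppose two instances satisfying Assumption 1 have different support multisets and sample densities $f,g$. Write $\mathsf H^2=\int(\sqrt f-\sqrt g)^2$. Le Cam's inequality gives $2\gamma\ge\frac12(1-\mathsf H^2/2)^{2m^*}$. When $\mathsf H^2\le1$, this implies
$$m^*\ge\frac{\ln(1/\gamma)}{6\mathsf H^2}.\tag4$$

*(a)* Compare the all-zero instance with one in which a single vector equals $\delta e_1$. Then $g\ge(1-1/\ell)f$, so $\mathsf H^2\le2/\ell$. This proves the first bound. It also shows that (4) remains true when $\mathsf H^2>1$.

For the second bound, let alternative $i\in[n]$ consist of $\delta e_i$, $-\delta e_i$ and $\ell-2$ zero vectors. Its one-sample $\chi^2$-divergence from the all-zero instance is
$$\chi_1=4\ell^{-2}(\cosh\rho^{-2}-1)\le4\ell^{-2}\rho^{-4}.$$
The $n$ likelihood ratios are independent under the all-zero instance. For $m$ samples, the uniform mixture of the alternatives therefore has divergence $((1+\chi_1)^m-1)/n$. Recovery requires total variation at least $3/4$, and hence divergence at least $1$. Thus $m\chi_1\ge\ln(n+1)$.

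The remaining instances are supported on the first coordinate, so we identify them with multisets of real numbers.

*(b)* Let $Q(x)=x(x-1)\cdots(x-\ell+1)$. For a sufficiently small $\eta>0$, the polynomial $Q+\eta$ has $\ell$ real roots, none of them zero. By Newton's identities, the two root multisets have equal power sums of every order below $\ell$. Scale both by $C_\ell\delta$ so that Assumption 1 holds. Lemma 9 gives $\mathsf H^2\le C_\ell\rho^{-2\ell}$, and (4) applies.

*(c)* Apply Lemma 6 with
$$s=\lfloor\ell/\ln\ell\rfloor,\qquad q=\lfloor\ell/2\rfloor-s-2,\qquad \tau=(\ln s)/q,\qquad \ell'=\ell-s.$$
This is allowed because $\cosh(q\tau)\le s$. Multiply $U$ and $U'$ by $L=\delta/a$, and put $D=2q+2$ and $\lambda=D/L$. The moments of order below $D$ agree. With $o(1)$ terms depending only on $\ell$,
$$D=(1-o(1))\ell,\qquad L=(1+o(1))\frac{\delta\ell}{\ln\ell},\qquad \lambda=(1+o(1))\Lambda.$$
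We still have to add $s$ common points to the two multisets.

For the first bound, add $s$ copies of $L$. Lemma 9 gives
$$\mathsf H^2\le8\ell(eD/\lambda^2)^D\le8\ell(3\ell/\Lambda^2)^D.$$
If $\Lambda^2\ge3\ell$, the bound follows from (4). Otherwise it follows from (a).

For the second bound, put $\alpha=\epsilon/3$. We may assume
$$\ln(16\ell)\le\Lambda^2\le\alpha^2\ell/2.$$
Smaller values of $\Lambda$ are covered by (a). Larger values reduce to the upper endpoint, since adding noise shows that $m^*$ is nondecreasing in $\rho$. For large $\ell$ we now have $\lambda^2\le\alpha^2D$ and $\delta^2\le\ln(16\ell)$.

As common points, take the odd multiples of $3\delta$ of modulus at most $2L+3\delta$. There are at most $2L/(3\delta)+2\le s$ of them, and we fill the remaining places with copies of $L$. On $[-2L,2L]$ this ensures
$$f\ge\frac{e^{-9\delta^2/2}}{\ell\sqrt{2\pi}}\ge c\,\ell^{-11/2}.\tag5$$

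Let $\nu$ be the difference of the two mixing measures. It is supported on $[-L,L]$, has total variation norm at most $2$, and annihilates polynomials of degree below $D$.

By Bernstein's ellipse bound, the $j$th Chebyshev coefficient of $x\mapsto e^{\mathrm i\xi Lx}$ has modulus at most $2e^{|\xi|L\sinh\alpha-j\alpha}$. Also $(1-\alpha)\sinh\alpha\le\alpha-\alpha^2/2$. Summing over $j\ge D$ gives
$$|\hat\nu(\xi)|\le\frac8\alpha e^{-\alpha^2D/2}\qquad\text{for }|\xi|\le(1-\alpha)\lambda.$$
Using $|\hat\nu|\le2$ elsewhere, Plancherel's theorem yields
$$\int(f-g)^2=\frac1{2\pi}\int|\hat\nu(\xi)|^2e^{-\xi^2}d\xi\le C\alpha^{-2}e^{-(1-\alpha)^2\lambda^2}.\tag6$$

On $[-2L,2L]$, use $(\sqrt f-\sqrt g)^2\le(f-g)^2/f$ together with (5) and (6). Outside this interval,
$$\int_{|x|>2L}(\sqrt f-\sqrt g)^2\le\int_{|x|>2L}|f-g|\le4e^{-L^2/2}\le4e^{-\lambda^2},$$
because $L^2=D^2/\lambda^2\ge\lambda^2/\alpha^4$. For large $\ell$ we conclude that
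$$\mathsf H^2\le C\alpha^{-2}\ell^{11/2}e^{-(1-\alpha)^2\lambda^2}\le\tfrac16\ell^6e^{-(1-\epsilon)\Lambda^2}.$$
Now apply (4). ∎

**Proof of Corollary 2.** For $\rho\ge1$ we have
$$(\ln2)\min\{\Lambda^2,\ell\}\le\Psi\le\Lambda^2,\qquad e^\Psi\ge(1+\Lambda^2/2)^2\ge\rho^4.$$
In particular, $\ln\ell=O(\Psi)$ always, and $\ln\ell=o(\Psi)$ as $\ell\to\infty$.

The upper bound in item 1 follows from Theorem 2. Use the first term of the minimum if $\Lambda^2\le\ell$, and the second otherwise.

For the lower bound, Theorem 5(a) supplies the $\ln n$ term, and Theorem 5(b) handles $\ell<\ell_0(1/2)$. For larger $\ell$, Theorem 5(c) gives $m^*\ge\ell^{-6}e^{c\Psi}\ln(1/\gamma)$: use its first term if $\Lambda^2\ge20\ell$, and its second otherwise. A weighted geometric mean with $m^*\ge\frac\ell{12}\ln(1/\gamma)$ removes the factor $\ell^{-6}$.

Item 2 follows from Theorem 2 and Theorem 5(a),(b).

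For item 3, note that $\Psi\sim\Lambda^2$ if $\Lambda^2/\ell\to0$. If $\Lambda^2/\ell\to\infty$, then $\Psi\sim\ell\ln(\Lambda^2/3\ell)$ and $\ell=o(\Psi)$. Apply Theorems 2 and 5(c), and then let $\epsilon\to0$.

For item 4, the condition is equivalent to $\Lambda^2=O(\ln\ell)$. Theorem 2 gives sufficiency, and the second term in Theorem 5(c) gives necessity. ∎

## Appendix B. Missing Proofs from Section 2

**Proof of Lemma 1.** Let $b_t\in\{0,1\}^n$ indicate the zeros of $v^{(t)}$. Define $\chi_{\mathcal C}\in\mathbb R^\ell$ by $\chi_{\mathcal C}(t)=\prod_{i\in\mathcal C}b_{t,i}$, so that $Z(\mathcal C)=\sum_t\chi_{\mathcal C}(t)$. Order sets by $\sum_{i\in\mathcal C}2^i$. Call $\mathcal C$ *standard* if $\chi_{\mathcal C}$ is not in the span of the vectors of earlier sets. There are at most $\ell$ standard sets.

If $\mathcal C$ is not standard and $j\notin\mathcal C$, multiplying its linear relation entrywise by $\chi_{\{j\}}$ shows that $\mathcal C\cup\{j\}$ is not standard. Thus every subset of a standard set is standard. It follows that $2^{|\mathcal C|}\le\ell$ for standard $\mathcal C$.

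Suppose we know the multiset of length-$(i-1)$ prefixes of the $b_t$, and the standard subsets of $[i-1]$. The corresponding monomials form a basis of the functions on the distinct prefixes. Query $Z(\mathcal C\cup\{i\})$ for these sets. The answers form an invertible linear system for the number of components that have each prefix and satisfy $b_{t,i}=1$.

Solving the system gives the prefixes of length $i$. Every new standard set is among the queried sets, so Gaussian elimination finds them. Repeat for $i=1,\dots,n$. ∎

**Proof of Lemma 2.** Let $G(v)$ be the average of $e^{\mathrm i\langle\xi,v\rangle}$ over the ball $B_{\epsilon T_0}$. Define
$$F(v)=\frac{\cos\big(T_0\sqrt{\sum_jv_j^2-\delta^2}\big)}{\cosh(T_0\delta)}\,G(v).$$
This function is entire on $\mathbb C^s$, and $F(0)=1$. For real $v$ we have $|F|\le|G|\le1$. If also $\|v\|\ge\delta$, then $|F(v)|\le1/\cosh(T_0\delta)\le1/(8\ell)$.

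For complex $v$, let $z=\sum_jv_j^2-\delta^2$. Then
$$2(\operatorname{Im}\sqrt z)^2=|z|-\operatorname{Re}z\le2(\|\operatorname{Im}v\|^2+\delta^2).$$
Hence $|F(v)|\le2e^{T\|\operatorname{Im}v\|}$. By the Paley–Wiener–Schwartz theorem, $F(v)=\int w_0(\xi)e^{\mathrm i\langle\xi,v\rangle}d\xi$ for a distribution $w_0$ supported in $B_T$.

Since $|F|\le|G|$ on $\mathbb R^s$, Plancherel's theorem gives $w_0\in L^2$ and $\int|w_0|^2\le1/\mathrm{vol}(B_{\epsilon T_0})$. Take $w=\mathrm{vol}(B_T)w_0$. Then $\mathbb E|w|^2\le(1+1/\epsilon)^s\le W^2$. ∎

**Proof of Corollary 1.** To answer a query $\mathcal C$, draw $\lceil640\ell^2W^2\rceil$ uniform frequencies from the ball of radius $T$ in $\mathbb R^{\mathcal C}$. Average $w(\xi)\widehat\Phi(\xi)$ and round the real part.

By Lemma 2, $\mathbb E\,w\Phi$ is within $1/8$ of $Z(\mathcal C)$. By Chebyshev's inequality, with probability at least $4/5$ the average of $w\Phi$ is within $1/8$ of its mean and the average of $|w|$ is at most $2W$. If $\widehat\Phi$ is $\theta$-accurate at the drawn frequencies, the total error is then at most $3/8$.

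Take a majority over $O(\ln(n\ell/\gamma))$ repetitions, and feed the answers to Lemma 1. The sets queried in an error-free run depend only on $\mathcal V$. Regard the frequencies for every set as drawn in advance, and let $\Xi$ list those belonging to these sets. A union bound completes the proof. ∎

**Proof of Lemma 3.** Let $\Delta_j=\sum_t\hat z_t^{\,j}-\sum_tz_t^j$. Modulo $x^{\ell+1}$,
$$\prod_t(1-\hat z_tx)=\prod_t(1-z_tx)\cdot\exp\Big(-\sum_{j\le\ell}\Delta_jx^j/j\Big).$$
The nonconstant coefficients of the exponential are dominated in modulus by those of $(1-x)^{-\beta}$. These are at most $\beta$, since $\beta\le1$. Thus the coefficients of $Q(z)=\prod_t(z-z_t)$ and $\widehat Q(z)=\prod_t(z-\hat z_t)$ differ by at most $2^\ell\beta$. Consequently $|\widehat Q-Q|\le4^\ell\beta$ for $|z|\le2$.

Let $\eta=\ell/N$, and let $\Gamma$ be the boundary of the $\eta$-neighborhood of $K$. On $\Gamma$ we have
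$$|Q|\ge\eta^\ell,\qquad |\widehat Q/Q-1|\le\tfrac12,\qquad |f'|\le Ne^\ell.$$
By Rouché's theorem, all $\hat z_t$ lie inside $\Gamma$. The residue theorem and integration by parts give
$$\Big|\sum_tf(\hat z_t)-\sum_tf(z_t)\Big|=\frac1{2\pi}\Big|\oint_\Gamma f'\,\mathrm{Log}\frac{\widehat Q}Q\,dz\Big|\le\frac{Ne^\ell4^\ell\beta}{\pi}\oint_\Gamma\frac{|dz|}{|Q|}.$$

For every $t$ we have $\oint_\Gamma|z-z_t|^{-2}|dz|\le4\pi/\eta$. For the disc, the integral equals $2\pi(1+\eta)/((1+\eta)^2-|z_t|^2)$. For the interval, each of the two segments and two semicircles contributes at most $\pi/\eta$.

Bound $\ell-2$ factors of $|Q|$ below by $\eta$, and apply Cauchy–Schwarz to the other two. This gives $\oint_\Gamma|dz|/|Q|\le4\pi\eta^{1-\ell}$. The error is therefore at most $4\ell\beta(4eN/\ell)^\ell=\tau$. ∎

## Appendix C. Technical Lemmas

**Lemma 7.** In the Gaussian case, let $\psi$ be the characteristic function of a sample, and let $\hat\psi$ be its empirical version from $m$ samples. Fix $b_1,\dots,b_n\ge0$ with sum $b$. With probability $1-\gamma/4$,
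$$\sup_{|\zeta_j|\le b_j\ \forall j}|\hat\psi(\zeta)-\psi(\zeta)|\le C\,\frac{\ell(1+\sigma b)+\sqrt{\ln(1/\gamma)}}{\sqrt m}.$$

*Proof.* Write $x^{(s)}=v^{(t_s)}+\sigma g_s$. Then $|\hat\psi-\psi|\le\sum_t|\Delta_t|$, where $\Delta_t(\zeta)$ is the centered empirical mean of $\mathbf 1[t_s=t]e^{\mathrm i\sigma\langle\zeta,g_s\rangle}$.

Split $e^{\mathrm iy}=1+(\cos y-1)+\mathrm i\sin y$. The constant contributes at most $m^{-1/2}$ to $\mathbb E\sup|\Delta_t|$. The other two functions are $1$-Lipschitz and vanish at $0$. By symmetrization and the Ledoux–Talagrand contraction inequality, each contributes at most
$$4\sigma\,\mathbb E\sup_\zeta\Big|\Big\langle\zeta,\frac1m\sum_s\varepsilon_sg_s\Big\rangle\Big|\le\frac{4\sigma b}{\sqrt m},$$
where the $\varepsilon_s$ are independent random signs. Changing one sample changes $\sup|\hat\psi-\psi|$ by at most $2/m$, so McDiarmid's inequality finishes the proof. ∎

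The next lemma is classical in the Markov moment problem (Krein and Nudelman, 1977).

**Lemma 8.** Let $I$ be a compact interval and let $h_0:I\to[0,1]$ be measurable. There is a nonzero polynomial $p$ of degree at most $q$ such that $E=\{y\in I:p(y)>0\}$ satisfies $\int_Ey^j\,dy=\int_Ih_0\,y^j\,dy$ for $0\le j<q$.

*Proof.* The vectors $(\int_Ihy^j)_{j=0}^q$ with $0\le h\le1$ form a convex set, which is compact by weak-* compactness. Among the functions $h$ that match the first $q$ coordinates of $h_0$, choose one maximizing the last coordinate. Its vector is a boundary point and so has a supporting hyperplane. Thus $h$ maximizes $\int_Ihp$ over all $0\le h\le1$, for some nonzero $p$ of degree at most $q$. This forces $h=\mathbf 1[p>0]$ almost everywhere. ∎

The last lemma is a standard moment comparison; see Wu and Yang (2020).

**Lemma 9.** Let two $\ell$-point multisets in $[-L,L]$ have equal power sums of every order below $D$, and let the first contain $0$. The corresponding uniform mixtures of unit-variance Gaussians satisfy $\mathsf H^2\le8\ell(eL^2/D)^D$.

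*Proof.* We may assume $eL^2\le D$, since $\mathsf H^2\le2$. Let $\varphi$ be the standard normal density. Then $f\ge\varphi/\ell$ and $\varphi(x-u)=\varphi(x)\sum_j\mathrm{He}_j(x)u^j/j!$. By orthogonality,
$$\mathsf H^2\le\ell\int\frac{(f-g)^2}\varphi\le4\ell\sum_{j\ge D}\frac{L^{2j}}{j!}\le8\ell\Big(\frac{eL^2}D\Big)^D.\qquad∎$$
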